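# Exact Power Control and Scheduling under Hard Deadlines in Expected Polynomial Time for Continuous Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with average and peak power limits serves real-time (RT) users, whose packets have hard deadlines, together with non-real-time (NRT) users. The max-weight scheduler for this system solves a mixed-integer convex program in every slot. An efficient exact solution is known for on-off channels. For continuous fading, the known exact method is a pruned exhaustive search. We show that the program is NP-hard, even with equal packets and a common deadline. We then solve it exactly in expected polynomial time whenever the reciprocal channel gains have bounded conditional densities, as under independent Rayleigh fading. Time is counted in real arithmetic operations and convex power allocations, and $n$ packets need at most $e^{1/n}$ allocations on average. The same bound holds for every state of the queues. Packets may have different sizes, release times and deadlines, provided that these are known at the start of the slot and preemption is allowed. For equal packets with a common window, bounded load and enough peak-power headroom, a second algorithm needs $O(n\log n)$ operations and $O(1)$ allocations on average.

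## I. Introduction

A real-time packet is useful only if all of it arrives by its deadline. A base station (BS) that controls its power can shorten one transmission to make room for another, at a cost in energy. The choice of packets and the choice of powers are therefore coupled, and both must be made again whenever the channel changes.

Scheduling with delivery-ratio requirements was introduced in [4]. It was extended to fading and rate adaptation in [5], to mixed RT and NRT traffic in [6], and to general arrival times and deadlines within a frame in [7]. Ewaisha and Tepedelenlioğlu [1] added power control. They derived the Lambert power policy and showed that, for on-off channels, the per-slot problem reduces to sorting the users by deficit. For continuous fading they proposed the Lambert-Strict algorithm [2], [3], which examines every set of users that passes a dominance test. Its average complexity was close to linear in simulations, and its order was left undetermined in [2]. To our knowledge, no exact algorithm with polynomial complexity, worst-case or average, is known for continuous fading.

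In machine scheduling, Lawler [8] gave a pseudo-polynomial algorithm for preemptive weighted throughput at a fixed speed. Approximation and pseudo-polynomial algorithms for variable speed appear in [9]–[11]. Randomly perturbed knapsack problems can be solved in expected polynomial time [12], [13]. So can binary problems that have a perturbed linear objective and a pseudo-polynomial algorithm [14].

These results do not cover our problem. The gains enter nonlinearly, each set of packets has a continuum of schedules, and release times create many coupled constraints. Moreover, the deficits cannot be treated as random, and they may be arbitrarily larger than the part of the objective that fading perturbs.

We prove the following.

- The per-slot problem is NP-hard, even with equal packets, a common window and no peak limit (Theorem 1).
- If the reciprocal gains have bounded conditional densities, the problem can be solved exactly in expected time polynomial in the number of packets and the normalized density bound (Theorem 2, our main result). The bound does not depend on the queues. It allows a peak limit and arbitrary preemptive windows known at the start of the slot. The expected work per slot thus stays bounded as the throughput approaches its optimum (Corollary 1).
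- For the same channels and the traffic model of [1]–[3], a branch-and-bound search has constant expected size when the load is bounded and either of two headroom conditions holds. It takes $O(n\log n)$ expected operations (Theorem 3).
- With i.i.d. continuous gains and distinct deficits, at least $2^{\sqrt n-2}$ sets pass the Lambert-Strict test on average (Proposition 1).

Sections II and III give the model, the per-slot problem and its hardness. Section IV develops the general algorithm. Section V treats a common deadline, Section VI makes the comparison with Lambert-Strict, and Section VII concludes.

## II. System Model

One BS serves $N_{\rm R}$ RT users and some NRT users over one frequency channel, in slots of length $T$. The gain $\gamma_i$ of user $i$ is constant during a slot and known at its start. The gain vectors are i.i.d. across slots, and $\mathbb E\log^2(1+\gamma_i)<\infty$ for the NRT users.

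Put $u_i=1/\gamma_i\in(0,\infty]$. For the running-time bounds we assume a known constant $\phi$ such that, for every RT user $i$ and every bounded interval $I$,

$$\Pr\left(u_i\in I\mid \gamma_j,\ j\ne i\right)\le \phi\,|I|. \tag{1}$$

Independent gains with densities $f_i$ satisfy (1) with $\phi=\sup_{i,\gamma}\gamma^2f_i(\gamma)$. This is finite for Rayleigh, Rician, Nakagami and log-normal fading. For Rayleigh fading with mean gain $\bar\gamma$ it equals $4e^{-2}\bar\gamma$. Assumption (1) also permits dependent users and an off state $\gamma_i=0$.

### A. Packet Arrival Model

Each RT user $i$ receives at most one packet per slot. The packet has $L_i\ge L_{\min}>0$ nats. It is dropped unless it is sent completely within its window $[r_i,d_i]\subseteq[0,T]$. Sizes and windows are known at the start of the slot. NRT arrivals are bounded and, if admitted, wait in infinite buffers. All arrivals are i.i.d. across slots and independent of the gains.

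The traffic model of [1]–[3] is the case $L_i=L$ and $[r_i,d_i]=[0,T]$.

### B. Service Model

The BS transmits to one user at a time and may interrupt and resume a packet. At power $P_i\in(0,P_{\max}]$, packet $i$ needs the duration

$$\mu_i=\frac{L_i}{\log(1+P_i/u_i)}\ \ge\ p_i\triangleq\frac{L_i}{\log(1+P_{\max}/u_i)}. \tag{2}$$

By Horn's theorem [16], durations $x_i\ge0$ can be scheduled in their windows if and only if

$$\sum_{i:\,[r_i,d_i]\subseteq I}x_i\le |I|\quad\text{for every closed interval } I, \tag{3}$$

and earliest-deadline-first then schedules them.

A *plan* is a vector $x$ that satisfies (3), with $x_i=0$ for dropped packets and $x_i\ge p_i$ for served ones. Time not used by the plan is available to the NRT users. We normalize the density bound as

$$\kappa\triangleq\max\{1,\ \phi P_{\max}T/L_{\min}\}.$$

## III. Problem Formulation

As in [1], the long-run problem is to maximize the average admitted NRT traffic subject to three constraints. The NRT queues must be mean rate stable, each RT user $i$ must receive a fraction $q_i$ of its packets, and the average power must not exceed $P_{\rm avg}$.

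### A. Virtual Queues

Let $Q_i(k)$ be the backlog of NRT user $i$ in slot $k$. Let $\alpha_i(k)$ and $\mathbb 1_i(k)$ indicate an RT arrival and an RT delivery, and let $E(k)$ be the energy spent. All queues start at zero, and the virtual queues evolve as

$$Y_i(k+1)=\big(Y_i(k)+q_i\alpha_i(k)-\mathbb 1_i(k)\big)^+,\qquad X(k+1)=\big(X(k)+E(k)-TP_{\rm avg}\big)^+ .$$

We now omit $k$. The drift-plus-penalty rule [1], [17] with parameter $V>0$ admits the arrivals of NRT user $i$ when $Q_i<V$. It gives all unused time to a user that attains

$$\Psi\triangleq\max_{i\ \rm NRT}\ \max_{0\le P\le P_{\max}}\big[Q_i\log(1+P\gamma_i)-XP\big]\ge0,$$

with $\Psi=0$ if there are no NRT users. For the $n\ge1$ RT packets of the slot, it solves

$$\max_{\text{plans }x}\ \sum_{i:\,x_i>0}\big[Y_i-\chi_i(x_i)\big],\qquad \chi_i(\mu)\triangleq Xu_i\,\mu\,(e^{L_i/\mu}-1)+\Psi\mu . \tag{4}$$

Since $\chi_i(\mu_i)=(XP_i+\Psi)\mu_i$, the total cost of any plan lies in $[0,\Lambda]$, where

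$$\Lambda\triangleq(XP_{\max}+\Psi)T.$$

Let $v(S)$ be the best value of a plan that serves exactly the set $S$, or $-\infty$ if there is none. Let $v^*=\max_Sv(S)$ and $Y(S)=\sum_{i\in S}Y_i$.

Finding $v(S)$ and its powers is a convex program with $O(n^2)$ linear constraints. We call this an *evaluation*. Evaluations are the complexity measure in [2], and we count them separately. Everything else is counted in *operations*: real arithmetic, comparisons, $\exp$, $\log$, the real branches of the Lambert $W$ function, and $O(n)$ roundings to integers.

All probabilities below are over the RT gains of the current slot. We condition on the queues, the arrivals and the NRT gains. This fixes $Y$, $X$, $\Psi$, the sizes and the windows, and it preserves (1).

### B. Worst-Case Complexity

Define $H(R)\triangleq(R-1)e^R+1$, so that $H'(R)=Re^R$.

**Theorem 1.** *Finding an optimal set for (4) with rational data is NP-hard. This holds with $L_i=1$, all windows equal to $[0,T]$, $X=1$ and $\Psi=0$, with or without a peak limit.*

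*Proof.* Take a Subset Sum instance with positive integers $w_1,\dots,w_n\le\bar w$ and integer target $T$. Consider first the ideal data

$$u_i^\circ=1/H(1/w_i),\qquad Y_i^\circ=u_i^\circ e^{1/w_i},$$

with no peak limit. Since $R^2/2\le H(R)\le R^2$ on $[0,1]$, we have $w_i^2\le u_i^\circ\le2w_i^2$.

A plan that serves $S$ has value $\sum_{i\in S}[x_i-\ell_i(x_i)]$, where

$$\ell_i(\mu)=\mu+u_i^\circ\mu(e^{1/\mu}-1)-Y_i^\circ .$$

This function is convex, with $\ell_i(w_i)=\ell_i'(w_i)=0$. For $|\mu-w_i|\le\frac12$ we have $\ell_i''(\mu)=u_i^\circ e^{1/\mu}/\mu^3\ge1/(8\bar w)$.

If $\sum_Sw_i=T$, the plan with $x_i=w_i$ on $S$ has value $T$. If $\sum_Sw_i\neq T$, then either $\sum_Sx_i\le T-\frac12$, or $|x_i-w_i|\ge1/(2n)$ for some $i\in S$. In both cases the value is at most $T-\zeta$, where $\zeta=1/(64n^2\bar w)$.

Put $\xi=\zeta/(4n)$. In polynomial time, choose rationals $u_i\in[u_i^\circ,u_i^\circ+\xi]$ and $Y_i\in[Y_i^\circ-\xi,Y_i^\circ]$. No plan gains value, and a plan with $x_i=w_i$ on $S$ loses at most $en\xi<\zeta$. So if the Subset Sum instance has a solution, every optimal set is a solution. The plan with $x_i=w_i$ uses powers at most $6\bar w$, so the argument also works with any $P_{\max}\ge6\bar w$. ∎

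## IV. Proposed Algorithm

### A. Motivation of the Proposed Algorithm

The algorithm lists a family of nearly optimal sets that is sure to contain an optimal one, and evaluates each member. Fading keeps this family small (Lemma 2). It also keeps small the tables from which the family is computed, however large the deficits are (Lemma 4). Both facts rest on the following estimate.

**Lemma 1.** *Let $s=X+\Psi/P_{\max}$.*

*(a) Under (1), given the other gains, $\Pr(p_i\in I)\le\kappa|I|/T$ for every bounded interval $I$.*

*(b) If $i\in S$ and $v(S)>-\infty$, lowering $u_i$ by $\xi\in(0,u_i)$ raises $v(S)$ by at least $sL_i\xi$. Without a peak limit on the RT packets, this holds with $s=X$.*

*Proof.* Fix a power $P$ and put $y=P/u_i$. By (2) and the inequality $\log(1+y)\le y/\sqrt{1+y}$,

$$\frac{\partial\mu_i}{\partial u_i}=\frac{L_i}{P}\cdot\frac{y^2}{(1+y)\log^2(1+y)}\ge\frac{L_i}{P}.$$

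Taking $P=P_{\max}$ gives (a).

For (b), keep the powers of a best plan for $S$. Packet $i$ becomes shorter by at least $L_i\xi/P_i$, so (3) still holds. Its cost falls by at least $(XP_i+\Psi)L_i\xi/P_i\ge sL_i\xi$. ∎

The next lemma plays the role that the gap estimates of [14] play for linear objectives.

**Lemma 2.** *Assume (1), and let $s>0$ be as in Lemma 1(b). For a constant $\Delta\ge0$, put*

$$\mathcal F_\Delta=\{S: v(S)\ge v^*-\Delta\},\qquad \delta=\frac{2\phi\Delta}{sL_{\min}}.$$

*Then $\mathbb E|\mathcal F_\Delta|\le(1+\delta)^n$ and $\mathbb E|\mathcal F_\Delta|^2\le(1+\sqrt\delta)^{2n}$.*

*Proof.* A family $\mathcal F$ *shatters* a set $C$ if every subset of $C$ equals $S\cap C$ for some $S\in\mathcal F$. Pajor's lemma [18] states that a family of subsets of a finite set shatters at least $|\mathcal F|$ sets.

Fix $C$ and condition on the gains outside $C$. Define

$$v_0=\max\{v(S):S\cap C=\emptyset\},\qquad v_i=\max\{v(S):S\cap C=\{i\}\}\quad(i\in C).$$

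Then $v_0$ is a finite constant, and $v_i$ is a function of $u_i$ alone.

If $\mathcal F_\Delta$ shatters $C$, all these numbers lie in $[v^*-\Delta,v^*]$. Hence $|v_i-v_0|\le\Delta$ for all $i\in C$. By Lemma 1(b), this confines each $u_i$ to a fixed interval of length at most $2\Delta/(sL_i)$. Applying (1) to one user at a time gives

$$\Pr(C\text{ is shattered})\le\delta^{|C|}.$$

Summing over $C$ proves the first bound. By Cauchy–Schwarz, two sets $C$ and $C'$ are both shattered with probability at most $\delta^{(|C|+|C'|)/2}$. Summing over pairs proves the second. ∎

### B. Decomposition of Plans

We use a variant of Lawler's recursion [8]. It is arranged so that subproblems that are combined involve disjoint sets of users.

Number the packets so that $r_1\le\dots\le r_n$, and put $r_{n+1}=T$. Also give them *ranks* $1,\dots,n$ in nondecreasing order of deadline. Neither order depends on the gains.

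**Definition 1.** A *state* is a tuple $\sigma=(\nu,a,m,b)$ with $0\le\nu\le n$ and $1\le a\le m\le b\le n$. Let $J_\sigma$ be the set of packets in $[a,b]$ of rank at most $\nu$. A *$\sigma$-plan* is a plan supported on $J_\sigma$ that can be completed by time $r_{b+1}$. Write

$$g_c(x)=r_c+\sum_{i\ge c}x_i,\qquad G_m(x)=\max_{a\le c\le m}g_c(x).$$

The *span* of a $\sigma$-plan $x$ is $G_m(x)$.

Packets $i\ge c$ are sent within $[r_c,r_{b+1}]$, so every $\sigma$-plan satisfies

$$g_c(x)\le r_{b+1}\qquad(a\le c\le b). \tag{5}$$

Spans therefore lie in $[r_m,T]$. Shortening a packet preserves schedulability and does not increase the span. The plans of the *root* $(n,1,1,n)$ are all plans. A state with $\nu=0$ has only the empty plan, whose span is $r_m$.

Now let $\nu\ge1$, and let $j$ be the packet of rank $\nu$. A *rule* for $\sigma$ has one or two child states. It turns bounds $t_1,t_2$ on their spans into a bound $\Phi$.

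- **Rule 0** does not serve $j$. Its child is $(\nu-1,a,m,b)$, and $\Phi=t_1$.

If $j\in[a,b]$, put $l=\min(j,m)$, $h=\max(j,m)$ and $D=\min(d_j,r_{b+1})$. The following rules serve $j$ for a duration $\mu\ge p_j$.

- **Rule 1** has the child $(\nu-1,a,h,b)$. Put $B_l=B_h=t_1$.
- **Rule $2_c$**, for each $l<c\le h$, has the children $(\nu-1,a,l,c-1)$ and $(\nu-1,c,h,b)$. Put $B_l=t_1+t_2-r_c$ and $B_h=t_2$.

Since $\{j,m\}=\{l,h\}$, these rules define $B_j$ and $B_m$. Their output is

$$\Phi=\begin{cases}\max\{B_m,\ B_l+\mu\}&\text{if }B_j+\mu\le D,\\ +\infty&\text{otherwise.}\end{cases} \tag{6}$$

In every rule, $\Phi$ is nondecreasing in $t_1$ and $t_2$.

**Lemma 3.** *(a) Suppose that plans of the children have spans at most $t_1,t_2$ and that $\Phi<\infty$. Then their sum, together with $x_j=\mu$ if the rule serves $j$, is a $\sigma$-plan of span at most $\Phi$.*

*(b) Every $\sigma$-plan has a tight decomposition: it arises in this way with $t_1,t_2$ equal to the spans of its parts and $\Phi$ equal to its own span.*

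*Proof.* Rule 0 handles plans with $x_j=0$. Let $x'$ be a $(\nu-1,a,m,b)$-plan, and obtain $x$ from it by setting $x_j=\mu$. We claim that

$$x\text{ is a }\sigma\text{-plan}\iff G_j(x')+\mu\le D. \tag{7}$$

The condition is necessary because, for $c\le j$, all served packets $i\ge c$ are sent within $[r_c,D]$.

For sufficiency, apply (3) to the windows cut off at $r_{b+1}$. Only intervals $I\supseteq[r_j,D]$ need checking. Let $c\in[a,j]$ be the first index with $r_c\in I$. The work inside $I$ is at most $g_c(x')+\mu-r_c\le D-r_c\le|I|$. This proves (7).

From the definition of $G$ we also have

$$G_m(x)=\max\{G_m(x'),\ G_l(x')+\mu\}. \tag{8}$$

(a) Let $x'$ be the sum of the children's plans. By (6)–(8), it suffices to show that $x'$ is a $(\nu-1,a,m,b)$-plan with $G_l(x')\le B_l$ and $G_h(x')\le B_h$. This is clear for Rule 1.

In Rule $2_c$, the first plan ends by $r_c$ and the second starts no earlier, so their sum is such a plan. The second plan has total duration at most $t_2-r_c$. Hence $g_{c'}(x')\le t_1+t_2-r_c$ for $c'\le l$. By (5) for the first child, $g_{c'}(x')\le t_2$ for $c'<c$. For $c\le c'\le h$, the same bound follows from the span of the second plan.

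(b) Given $x$ with $x_j>0$, let $x'$ be $x$ without packet $j$. Let $c$ maximize $g_c(x')$ over $[a,h]$. If $c\le l$, then $G_l(x')=G_h(x')$, and Rule 1 is tight.

Otherwise, split $x'$ into its parts on $[a,c-1]$ and $[c,b]$. For $a\le c'<c$, the inequality $g_{c'}(x')\le g_c(x')$ reads

$$\sum_{i=c'}^{c-1}x'_i\le r_c-r_{c'}.$$

Cut the windows of the first part off at $r_c$. The displayed inequality gives (3) for intervals that reach $r_c$. Intervals that end earlier inherit (3) from $x'$. So the first part can be completed by $r_c$.

The second part has span $t_2=g_c(x')=G_h(x')$ and total duration $t_2-r_c$. The first part therefore has span $t_1=G_l(x')-(t_2-r_c)$, and Rule $2_c$ is tight. ∎

For $t\ge r_m$, let $F_\sigma(t)$ be the largest $Y(S)$ such that sending $S$ at peak power is a $\sigma$-plan of span at most $t$. This is a nondecreasing step function, constant for $t\ge T$. Let $Z_\sigma$ be its number of values.

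The following proof adapts the argument of Beier, Röglin and Vöcking [13]. Here the span is a maximum of linear forms, and feasibility also depends on the random durations.

**Lemma 4.** *Under (1), $\mathbb EZ_\sigma\le1+n\kappa$. If $J_\sigma\cap J_{\sigma'}=\emptyset$, then $\mathbb E[Z_\sigma Z_{\sigma'}]\le(1+n\kappa)^2$.*

*Proof.* Identify a set with its peak-power plan. Fix $t\ge r_m$ and $\varepsilon>0$.

For $i\in J_\sigma$, let $F^{-i}$ be the value of $F_\sigma(t)$ when packet $i$ is forbidden. Let $F^{i}(y)$ be its value when $p_i$ is replaced by $y>0$. The function $F^i$ is nonincreasing. Put

$$\theta_i=\sup\big(\{0\}\cup\{y>0:F^i(y)>F^{-i}\}\big)\le T.$$

This number does not depend on $u_i$.

Suppose that $F_\sigma(t)<F_\sigma(t+\varepsilon)$. Let $S'$ attain the first value and $S$ the second. The span of $S$ lies in $(t,t+\varepsilon]$. Let $c$ be the *largest* index in $[a,m]$ with $g_c(S)>t$. Since $g_c(S')\le t$, there is a packet $i\ge c$ in $S\setminus S'$.

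Because $i\notin S'$, we have $F^i(p_i)=F^{-i}$, and so $p_i\ge\theta_i$.

If $p_i>\varepsilon$, shorten packet $i$ by $\varepsilon$. This lowers $g_{c'}(S)$ by $\varepsilon$ for every $c'\le c$, so the span of $S$ becomes at most $t$. Hence $F^i(p_i-\varepsilon)\ge Y(S)>F^{-i}$, and so $p_i\le\theta_i+\varepsilon$. The last inequality is trivial if $p_i\le\varepsilon$.

Thus $p_i\in[\theta_i,\theta_i+\varepsilon]$ for some $i\in J_\sigma$. By Lemma 1(a),

$$\Pr\big(F_\sigma(t)<F_\sigma(t+\varepsilon)\big)\le n\kappa\varepsilon/T.$$

Partition $[r_m,T]$ into equal pieces and let their length tend to zero. The number of pieces on which $F_\sigma$ increases tends to $Z_\sigma-1$, so Fatou's lemma gives the first bound.

The argument remains valid conditionally on the gains outside $J_\sigma$. Those gains determine $Z_{\sigma'}$, which gives the second bound. ∎

### C. Proposed Algorithm

Assume $\Lambda>0$. The simpler case $\Lambda=0$ is handled in the proof of Theorem 2. Put

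$$K=\lceil4\kappa n^3\rceil,\qquad\eta=\Lambda/K.$$

**Definition 2.** A *label* of packet $i$ is an integer $w$ with $\lfloor Y_i/\eta\rfloor-K\le w\le\lfloor Y_i/\eta\rfloor$ for which

$$\tau_i(w)\triangleq\min\{\mu\in[p_i,T]:Y_i-\chi_i(\mu)\ge w\eta\}$$

exists. A *labelled plan* is a plan in which each served packet has a label $w_i$ and the duration $\tau_i(w_i)$. Its *score* is $\sum_iw_i$.

Either $\tau_i(w)=p_i$, or its rate $R$ solves $L_i[Xu_i(e^R-1)+\Psi]=(Y_i-w\eta)R$. The Lambert function therefore gives $\tau_i(w)$ in $O(1)$ operations.

We use two facts about labels.

- **(R1)** The value of a labelled plan is at least $\eta$ times its score. If the plan serves $S$, its score is at most $Y(S)/\eta$.
- **(R2)** Any $\sigma$-plan $x$ of value $y$ can be rounded to a labelled $\sigma$-plan with the same served set, no larger span, and score at least $y/\eta-n$.

For (R2), take $w_i=\lfloor(Y_i-\chi_i(x_i))/\eta\rfloor$. This is a label because $0\le\chi_i(x_i)\le K\eta$, and it satisfies $\tau_i(w_i)\le x_i$.

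To *apply a rule* is to choose one table entry from each child and, if the rule serves $j$, a label $w_j$ with $\mu=\tau_j(w_j)$. Scores add, served sets are united, and the new span bound is $\Phi$. Results with $\Phi=\infty$ are ignored.

**Algorithm 1: Scheduling and Power Allocation**

1. *Forward pass.* Give each state with $\nu=0$ the pair $(0,r_m)$. For $\nu=1,\dots,n$, apply all rules in all ways to generate pairs (score, span bound) at each state. Keep the least bound for each score. Delete $(w,t)$ if some generated pair $(w',t')$ of that state has $t'\le t$ and $w'>w+n$.
2. Let $W^*$ be the largest score at the root. Give every listed root score $w\ge W^*-n$ the *allowance* $A_{\rm root}(w)=T$. All other allowances are initially $-\infty$.
3. *Backward pass.* For $\nu=n,\dots,1$, revisit every rule application of Step 1 at a state $\sigma$ whose resulting score $w$ has $A_\sigma(w)>-\infty$. For each child $\sigma'$, with chosen score $w'$, find the largest span bound $t'$ for that child that gives $\Phi\le A_\sigma(w)$ when the other inputs are unchanged. If it exists, replace $A_{\sigma'}(w')$ by $\max\{A_{\sigma'}(w'),t'\}$.
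4. *Listing pass.* Starting from $(\emptyset,0,r_m)$, apply the rules for $\nu=1,\dots,n$ to triples (served set, score, span bound). For each $(S,w)$ keep the least bound $t$, and keep the triple only if $t\le A_\sigma(w)$.
5. Evaluate each distinct set listed at the root, and return the best plan.

Step 1 is the dominance pruning of Nemhauser and Ullmann [19], with a margin. In Step 3, the condition $\Phi\le A_\sigma(w)$ consists of at most three linear inequalities, so $t'$ is found in $O(1)$ operations.

### D. Optimality and Complexity of the Proposed Algorithm

By Lemma 3(a), every table entry has a *witness*. This is a labelled $\sigma$-plan with the recorded score and set, whose span is at most the recorded bound.

Let $M_\sigma(t)$ be the largest score of a labelled $\sigma$-plan of span at most $t$. Call a labelled $\sigma$-plan of score $w$ and span $t$ *competitive* if $w\ge M_\sigma(t)-n$.

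**Lemma 5.** *(a) The parts in a tight decomposition of a competitive plan are competitive.*

*(b) For every competitive plan of score $w$ and span $t$, Step 1 retains a pair $(w,t')$ with $t'\le t$.*

*(c) Step 1 retains at most $(K+2n+1)Z_\sigma$ pairs at $\sigma$.*

*Proof.* (a) Suppose a part is not competitive. Replace it by a plan with no larger span whose score is higher by more than $n$. By Lemma 3, the whole plan improves in the same way, which is a contradiction.

(b) Use induction on $\nu$. By (a) and the monotonicity of $\Phi$, a pair $(w,t')$ with $t'\le t$ is generated. If the least such pair were deleted, the witness of the deleting pair would show that the plan is not competitive.

(c) Let $(w,t)$ be retained. Its witness gives $w\le M_\sigma(t)$. A plan that attains $M_\sigma(t)$ is competitive, so (b) and the deletion rule give $w\ge M_\sigma(t)-n$. Moreover,

$$F_\sigma(t)/\eta-K-n\ \le\ M_\sigma(t)\ \le\ F_\sigma(t)/\eta .$$

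For the upper bound, raise all powers to the peak and use (R1). For the lower bound, apply (R2) to a plan that attains $F_\sigma(t)$, whose value is at least $F_\sigma(t)-\Lambda$.

So $w$ is an integer at most $K+2n$ below one of the $Z_\sigma$ values of $F_\sigma/\eta$. ∎

By Lemma 5(b), $W^*$ is the largest score of any labelled plan. Call a labelled root plan *good* if its score is at least $W^*-n$. Good plans are competitive.

By (R1) and (R2), we have $v^*/\eta-n\le W^*\le v^*/\eta$. Hence the rounding of an optimal plan is good. Also, every good plan serves a set in

$$\mathcal F\triangleq\mathcal F_{2n\eta}.$$

**Lemma 6.** *Every set retained at $\sigma$ in Step 4 has the form $S\cap J_\sigma$ with $S\in\mathcal F$. The served set of every good plan is retained at the root.*

*Proof.* We claim that a labelled $\sigma$-plan of score $w$ and span at most $A_\sigma(w)$ is the restriction to $J_\sigma$ of a good plan. This holds at the root by Step 2.

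For a lower state, take the rule application that set the allowance. Combine the given plan with the label used in that application and with a witness of the other child's pair, where these are present. By Lemma 3(a), the result is a plan of the parent within the parent's allowance. Downward induction on $\nu$ proves the claim. Applying it to the witnesses of Step 4 proves the first statement.

Now decompose a good plan tightly, all the way down to $\nu=0$. By Lemma 5, each part has a retained pair in Step 1 with the same score and a bound no larger than its span.

Each part also has span at most its allowance. This holds at the root. If it holds for a parent, consider a child at its exact span, together with the retained pair of the other child. By monotonicity, $\Phi$ is at most the span of the parent. So Step 3 gives the child an allowance at least as large as its span.

Upward induction now shows that Step 4 retains, for each part, a triple with its set, its score and a bound no larger than its span. At the root this is the second statement. ∎

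**Theorem 2.** *Algorithm 1 returns an optimal solution of (4) for every realization of the gains. Under (1), for all $Y,X,\Psi\ge0$, all sizes $L_i\ge L_{\min}$ and all windows, it uses in expectation*

$$O(\kappa^6n^{18})\ \text{operations and at most } e^{1/n}\ \text{evaluations}.$$

*The implied constant is absolute. If all release times are equal, $O(\kappa^4n^{10})$ expected operations suffice.*

*Proof.* The rounding of an optimal plan is good. By Lemma 6, its served set reaches Step 5, so the output is optimal.

Apply Lemma 2 with $\Delta=2n\eta$. Since $\Lambda=sP_{\max}T$, we get $\delta\le4n\kappa/K\le n^{-2}$. Therefore

$$\mathbb E|\mathcal F|\le e^{1/n},\qquad\mathbb E|\mathcal F|^2\le e^2 .$$

By Lemma 6, Step 5 makes at most $|\mathcal F|$ evaluations.

There are $O(n^4)$ states, $O(n)$ rules per state and at most $K+1$ labels per packet. The two children of a rule have disjoint packet sets. By Lemmas 4 and 5(c), the expected number of rule applications in Steps 1 and 3 is

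$$O\big(n^5K\,(K+2n+1)^2(1+n\kappa)^2\big)=O(\kappa^5n^{16}).$$

A given served set has at most $nK+1$ possible scores. By Lemma 6, each table in Step 4 thus has at most $(nK+1)|\mathcal F|$ entries. The expected number of rule applications in that step is

$$O\big(n^5K(nK)^2\,\mathbb E|\mathcal F|^2\big)=O(\kappa^3n^{16}).$$

No table ever has more than $2^n(nK+1)$ keys, and a key has $O(n)$ components. With balanced search trees and sorting, each rule application costs $O(n(n+\log\kappa))$ operations, including its share of the pruning. This gives the general bound.

Suppose that all release times are equal. Then $c=a$ always maximizes $g_c$, so Rules 0 and 1 suffice, and the span does not depend on $m$. One state for each $\nu$ is enough. The expected number of rule applications becomes $O(nK\cdot Kn\kappa)=O(\kappa^3n^8)$, which gives the second bound.

Finally, let $\Lambda=0$. All costs vanish, so peak power is optimal. Give packet $i$ the single real label $Y_i$, with duration $p_i$. Run Step 1 with margin $0$ in place of $n$, and return a witness of the best root pair. The proof of Lemma 5, with margin $0$, shows that this plan is optimal and that every retained pair has $w=F_\sigma(t)$. Each table then has at most $Z_\sigma$ pairs, and Lemma 4 gives the same bounds. ∎

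**Corollary 1.** *Assume the model of Section II, including (1), and suppose that the long-run problem is feasible. For every $V>0$, the rule of Section III-A with Algorithm 1 meets all constraints, and its NRT throughput is within $C_1/V$ of the optimum. Here $C_1$ does not depend on $V$. In every slot, given the past, solving (4) takes $O(\kappa^6N_{\rm R}^{18})$ expected operations and at most $e$ expected evaluations.*

*Proof.* We use [17, Theorem 4.8]. It applies to a feasible problem with i.i.d. system states, bounded second moments of all arrival, service and constraint terms, and bounded expected penalty. It states that minimizing the drift-plus-penalty bound in every slot makes all queues mean rate stable, meets the time-average constraints, and gives a penalty within a constant over $V$ of the optimum.

These hypotheses hold here, and by Theorem 2 our rule performs the minimization exactly. The current gains are independent of the past, so the work bound of Theorem 2 applies in every slot. ∎

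## V. A Near-Linear Algorithm for a Common Deadline

We now take $L_i=L$ and $[r_i,d_i]=[0,T]$, as in [1]–[3]. Define

$$\rho\triangleq\frac{nL}{T},\qquad\beta\triangleq\frac{\rho(\rho+2)}{2n}.$$

The load $\rho$ is the rate needed to deliver every packet. We assume that one of the following holds for some constant $P_0\le P_{\max}$.

**Condition 1.** $X>0$, and $Y_i/(XL)\le e^{-\beta}P_0$ for all $i$.

**Condition 2.** Almost surely, each RT gain is either $0$ or at least $e^\rho/P_0$.

Condition 1 restricts the queues and allows any fading that satisfies (1). Condition 2 restricts the fading and allows any queues. Packets with zero gain are dropped at once, without changing $n$ or $\rho$.

### A. The Relaxed Problem

Let $X>0$, and ignore the peak limit on RT packets. Suppose that $z_i\in[0,L]$ nats of packet $i$ are sent. Let $C(z)$ be the least total cost of sending them within time $T$.

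For a time price $\lambda\ge0$, let $R_i(\lambda)\ge0$ solve $Xu_iH(R)=\lambda$. This is the Lambert rate of [1], [2]. The cost per nat is

$$c_i(\lambda)=\inf_{R>0}\frac{Xu_i(e^R-1)+\lambda}{R}=Xu_ie^{R_i(\lambda)}. \tag{9}$$

In particular, the power of packet $i$ is at most $c_i(\lambda)/X$. Lagrange duality for the time constraint gives

$$C(z)=\max_{\lambda\ge\Psi}\Big[\sum_iz_ic_i(\lambda)-(\lambda-\Psi)T\Big].$$

Since $c_i'=1/R_i$, the unique maximizer $\lambda(z)$ is the least $\lambda\ge\Psi$ with $\sum_{i:z_i>0}z_i/R_i(\lambda)\le T$. It is continuous and nondecreasing in $z$. Thus $C$ is convex, and $\partial C/\partial z_i=c_i(\lambda(z))$.

The relaxed objective is

$$U(z)=\sum_iY_iz_i/L-C(z).$$

The next lemma shows that power control makes $U$ nearly linear in each coordinate.

**Lemma 7.** *On $[0,L]^n$, the function $\log c_i(\lambda(z))$ is nondecreasing in $z_i$, with slope at most $\beta/L$.*

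*Proof.* By (9), it suffices to bound the slope of $R_i$. Where $\lambda=\Psi$, the slope is zero. Elsewhere, the durations $\mu_j=z_j/R_j$ sum to $T$.

Put $\omega(R)=(R-1+e^{-R})/R^2$. From $Xu_jH(R_j)=\lambda$ we get $dR_j=R_j\,\omega(R_j)\,d\log\lambda$. Differentiating $\sum_jz_j/R_j=T$ then gives

$$\frac{dR_i}{dz_i}=\frac{\omega(R_i)}{\sum_j\mu_j\,\omega(R_j)} .$$

We have $1/(R+2)\le\omega(R)\le1/2$. The upper bound follows from $e^{-R}\le1-R+R^2/2$. The lower bound is equivalent to $R-2+(R+2)e^{-R}\ge0$, whose left side vanishes at $0$ and is nondecreasing.

By Cauchy–Schwarz,

$$\sum_j\frac{\mu_j}{R_j+2}\ge\frac{T^2}{\sum_jz_j+2T}\ge\frac{T}{\rho+2}.$$

So the slope is at most $(\rho+2)/(2T)=\beta/L$. ∎

A *node* fixes some of the $z_i$ to $0$ or $L$ and leaves the rest free. To maximize $U$ at a node, define the index

$$\psi_i=\max_{R\ge0}\big[Y_iR/L-Xu_i(e^R-1)\big].$$

Start with all free coordinates at zero, and take them in decreasing order of $\psi_i$. Raise each $z_i$ toward $L$ while $\lambda(z)<\psi_i$. Stop at the first packet that does not reach $L$.

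At the end, every raised packet has $\psi_i>0$ and $\lambda(z)\le\psi_i$. By (9), its cost satisfies $c_i\le Y_i/L$. Every free packet below $L$ has $\lambda(z)\ge\psi_i$, and hence $c_i\ge Y_i/L$. These are the optimality conditions for the concave function $U$. At most one packet $f$ is sent partially, and it satisfies $c_f(\lambda(z))=Y_f/L$.

Binary search finds the stopping point in $O(n\log n)$ operations. If there is a partial packet, then $\lambda=\psi_f$, and $z$ and $U(z)$ are explicit. Otherwise one evaluation, without the peak limit, gives $U(z)$.

### B. Proposed Algorithm and Its Optimality

Put $\lambda_0=XP_0e^{-\rho}H(\rho)$.

**Algorithm 2: Scheduling with a Common Deadline**

1. If Condition 2 holds and $\Psi\ge\lambda_0$, give packet $i$ the rate $\min\{R_i(\Psi),L/p_i\}$, or $L/p_i$ if $X=0$. Serve the packets of positive net value, and stop.
2. Otherwise, start a search tree with the node in which all coordinates are free.
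3. Select a leaf with the largest relaxed value. If its solution has no partial packet, return it.
4. Otherwise, split the leaf into $z_f=0$ and $z_f=L$, where $f$ is its partial packet, and go to Step 3.

Bounding a search tree by a count of nearly optimal solutions is the approach of Dey, Dubey and Molinaro [15] for random linear integer programs. Here Lemma 7 makes the count constant.

**Theorem 3.** *Assume (1), equal packet sizes, the common window $[0,T]$, and Condition 1 or Condition 2. Then Algorithm 2 solves (4) exactly, and its expected number of nodes is at most*

$$2\exp\big(\tfrac12\phi P_0\,\rho(\rho+2)\,e^\beta\big).$$

*For bounded $\rho$ and $\phi P_0$, it uses $O(n\log n)$ operations and $O(1)$ evaluations in expectation.*

*Proof.* Under Condition 2, every remaining packet has $u_i\le P_0e^{-\rho}$. So its peak rate is at least $\rho$, and $R_i(\lambda_0)\ge\rho$ when $X>0$. If Step 1 applies, each packet receives its individually best rate and takes time at most $L/\rho=T/n$. All chosen packets fit, so the result is optimal.

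Suppose now that the search runs. Then $X>0$. The leaves always partition the subsets of packets. So every selected leaf has relaxed value at least the optimum of (4) without the peak limit, and the returned plan attains that optimum.

We show that this plan respects the peak limit, and that every partial packet satisfies

$$Y_f\le XLP_0. \tag{10}$$

Under Condition 2, we have $\Psi<\lambda_0$ and $R_i(\lambda_0)\ge\rho$. Hence $\lambda(z)\le\lambda_0$ for all $z$. Taking $R=\rho$ in (9) gives $c_i(\lambda(z))\le XP_0$, which proves both claims.

Under Condition 1, (10) is immediate. Dropping a served packet $i$ cannot improve the returned plan $z$. By Lemma 7, dropping it saves at least $Le^{-\beta}c_i(\lambda(z))$. Hence $Y_i\ge Le^{-\beta}XP_i$, and so $P_i\le P_0$.

It remains to count the nodes. At a node that is split, $\partial U/\partial z_f=0$. By Lemma 7 and (10), moving $z_f$ to either $0$ or $L$ lowers $U$ by at most

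$$\frac{Y_f}{L}\int_0^L\big(e^{\beta y/L}-1\big)\,dy\ \le\ \tfrac12XLP_0\,\beta e^\beta\triangleq\Delta .$$

So each of its two children contains a set in $\mathcal F_\Delta$, where this family is defined for the problem without the peak limit. The root also contains such a set. Since the leaves are disjoint, there are at most $|\mathcal F_\Delta|$ of them.

Apply Lemma 2 with $s=X$ and packet size $L$. It gives $\delta=\phi P_0\beta e^\beta$ and $\mathbb E|\mathcal F_\Delta|\le e^{n\delta}$. The tree has fewer than twice as many nodes as leaves, and $n\beta=\rho(\rho+2)/2$. ∎

## VI. Comparison with the Lambert-Strict Algorithm

The algorithm of [2] discards a set $S$ when there are $i\notin S$ and $j\in S$ with $Y_i>Y_j$ and $\gamma_i>\gamma_j$. It evaluates all other sets. The near-linear growth seen in its simulations does not persist for large $n$ when the deficits are distinct.

**Proposition 1.** *If the deficits are distinct and the gains are i.i.d. with a continuous law, the expected number of sets that pass this test is*

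$$\sum_{j=0}^n\binom nj\frac1{j!}\ \ge\ 2^{\sqrt n-2}.$$

*Proof.* The surviving sets are the upward-closed sets of the dominance order. Taking minimal elements puts them in bijection with its antichains.

A given set of $j$ packets is an antichain exactly when its gains are ordered opposite to its deficits. This has probability $1/j!$, which gives the sum.

For $n\ge4$, take $j=\lfloor\sqrt n/2\rfloor$. That term is at least $(n/j^2)^j\ge4^j\ge2^{\sqrt n-2}$. For $n<4$ the bound is trivial. ∎

## VII. Conclusions

The per-slot problem of power control and scheduling under hard deadlines is NP-hard in the worst case. Under fading that satisfies (1), it can be solved exactly in expected polynomial time, with one bound for all queue states. This remains true with a peak limit and with arbitrary preemptive windows known at the start of the slot.

The exponents in Theorem 2 are large, and Algorithm 1 is a complexity result rather than a practical design. With equal packets, a common window, bounded load and peak-power headroom, Algorithm 2 matches in expectation the $O(n\log n)$ cost of the on-off scheduler of [1]. We do not know whether a near-linear bound holds without the headroom conditions.

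## References

[1] A. Ewaisha and C. Tepedelenlioğlu, "Power control and scheduling under hard deadline constraints for on-off fading channels," arXiv:1612.08326, 2016.

[2] A. Ewaisha and C. Tepedelenlioğlu, "Optimal power control and scheduling under hard deadline constraints for continuous fading channels," arXiv:1705.02068, 2017.

[3] A. Ewaisha and C. Tepedelenlioğlu, "Optimal power control and scheduling for real-time and non-real-time data," arXiv:1705.02398, 2017.

[4] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[5] I-H. Hou and P. R. Kumar, "Scheduling heterogeneous real-time traffic over fading wireless channels," in *Proc. IEEE INFOCOM*, 2010.

[6] J. J. Jaramillo and R. Srikant, "Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic," in *Proc. IEEE INFOCOM*, 2010.

[7] J. J. Jaramillo, R. Srikant, and L. Ying, "Scheduling for optimal rate allocation in ad hoc networks with heterogeneous delay constraints," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

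[8] E. L. Lawler, "A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs," *Ann. Oper. Res.*, vol. 26, pp. 125–133, 1990.

[9] K. Pruhs and C. Stein, "How to schedule when you have to buy your energy," in *Proc. APPROX*, 2010.

[10] A. Antoniadis, C.-C. Huang, S. Ott, and J. Verschae, "How to pack your items when you have to buy your knapsack," in *Proc. MFCS*, 2013.

[11] E. Angel, E. Bampis, and V. Chau, "Throughput maximization in the speed-scaling setting," arXiv:1309.1732, 2013.

[12] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[13] R. Beier, H. Röglin, and B. Vöcking, "The smoothed number of Pareto optimal solutions in bicriteria integer optimization," in *Proc. IPCO*, 2007.

[14] H. Röglin and S.-H. Teng, "Smoothed analysis of multiobjective optimization," in *Proc. IEEE FOCS*, 2009.

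[15] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," arXiv:2007.15192, 2020.

[16] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[17] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[18] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[19] G. L. Nemhauser and Z. Ullmann, "Discrete dynamic programming and capital allocation," *Management Sci.*, vol. 15, 1969.
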